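\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,indentfirst}
\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathsf E}
\newcommand{\Pb}{\mathsf P}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\lin}{\mathrm{lin}}

\title{\textbf{Limits of Nonlinear Forecasting of Sequences with Periodically Stationary
Multiplicative Seasonal Increments of High Order Observed with Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
The question of how much a nonlinear forecast can improve on the optimal linear one is studied for sequences with periodically stationary, possibly long memory, multiplicative seasonal increments observed with noise. The increments and the noise are moving averages of independent variables, and the increment operator is $\chi(B)^k$ with growing $k$. The linear one-step error is then exponentially large in $k$. Let $\theta$ be the proportion of frequencies at which $|\chi|<1$; for a single seasonal factor $\theta=1/3$. If the variables generating the noise have bounded densities and the innovation laws have absolutely continuous mass above $\theta$, no forecast gains more than a constant factor. If some innovation law has a finite fourth moment and non-atomic mass below $\theta$, the gain for a suitable one-step functional is exponential. The same holds with innovations and noise interchanged and with the threshold $1-\theta$. For scalar independent increments and Gaussian white noise, a lower bound of order $k^2$ holds for every innovation law, and it is asymptotically exact for every finitely supported law.

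\medskip
\noindent\textbf{Keywords:} periodically stationary increments, SARFIMA, nonlinear forecast, mean square error, entropy power, uncertainty principle

\medskip
\noindent\textbf{AMS Subject Classification:} Primary: 60G25, 60G35, 60G10; Secondary: 62M20, 94A17, 94A20

\section{Introduction}

Seasonal and integrated time series are commonly described by the multiplicative model of Box and Jenkins \cite{BJ}. Its general form is based on the increment operator
\begin{equation}\label{chi}
\chi(B)=\prod_{j=1}^r(1-B^{s_j})^{d_j},\qquad 1\le s_1<\dots<s_r,
\end{equation}
where $B$ is the backward shift and $s_j,d_j$ are positive integers. Luz and Moklyachuk \cite{LM0,LM} combined this structure with long memory and periodic correlation. In \cite{LM} they found the optimal linear forecast of such a sequence from noisy observations, and minimax linear forecasts for several classes of spectral densities. A minimax forecast which belongs to a saddle point cannot be improved by nonlinear methods, because every admissible pair of spectral densities is realized by Gaussian sequences. For an individual non-Gaussian model the linear forecast can be improved, and we ask by how much.

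The basic result on this question is due to Kanter \cite{Kanter}; see also the paper by Shepp, Slepian and Wyner \cite{SSW}. For a moving average of i.i.d.\ variables, the ratio of the linear to the nonlinear prediction error is at most the ratio of their variance to their entropy power. The inequality of Zamir and Feder \cite{ZF} extends this to sums of independent moving averages. These bounds on the ratio are void as soon as one law has a singular component of any mass. Such components occur in models with occasional level shifts or occasional outliers. Inputs with atoms are allowed in the bounds for information rates of Gaussian channels with memory; see Shamai, Ozarow and Wyner \cite{SOW} and Carmon and Shamai \cite{CS}. The bound of \cite{SOW}, however, involves only the geometric mean of the transfer function, which equals one for every operator \eqref{chi}.

Another related subject is recovery from incomplete linear measurements. Wu and Verd\'u \cite{WV} showed that, for suitable measurement matrices, the critical measurement rate for a discrete-continuous law is the mass of its continuous part. In forecasting, the measurements are not at our disposal: what is seen through the noise is a fixed union of frequency bands. The critical density for such sets was found by Landau \cite{Landau}. Random sets, however, need not be stable sampling sets at any density; see Bass and Gr\"ochenig \cite{BG}.

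This article deals with the operators $\chi(B)^k$, $k\to\infty$, when the increments and the noise are moving averages of independent variables. Let $\T$ be the unit circle. Measures $|E|$ and integrals on $\T$ refer to normalized arc length. Put
\begin{equation}\label{thetaM}
\theta=|\{z\in\T:|\chi(z)|<1\}|,\qquad M=\exp\int_\T\log^+|\chi| .
\end{equation}
Since $\int_\T\log|\chi|=0$, we have $0<\theta<1$ and $M>1$. The linear one-step error has order $M^{2k}$. For $\chi(z)=1-z^s$ we have $\theta=1/3$ and $M=1.3813\ldots$ (for the latter constant see Dubickas and Pritsker \cite{DP}).

We show that $\theta$ is the threshold for a substantial improvement. If the noise is generated by variables with bounded densities and all innovation laws have absolutely continuous mass above $\theta$, the forecast of \cite{LM} is optimal up to a factor independent of $k$ (Theorem \ref{lower}). This follows from an extension of Kanter's bound to laws with a singular part (Theorem \ref{kanter}). If an innovation law has a finite fourth moment and non-atomic mass below $\theta$, the error for a suitable one-step functional can be reduced by a factor $e^{ck}$ (Theorem \ref{upper}). For the noise laws the threshold is $1-\theta$.

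Two further results concern scalar independent increments observed with white noise. Under bounded density assumptions, Theorem \ref{uniform} limits the gain to $C(\deg\chi)^3$ for all operators \eqref{chi} at once, at or above the threshold. For Gaussian noise, Theorem \ref{finite} shows that the smallest possible order of the error is $k^2$, and gives the exact constant for finitely supported innovations.

The plan of the article is the following. Section \ref{model} describes the model and proves an uncertainty principle for random sets, which is used on both sides of the threshold. Section \ref{entropy} contains the lower bounds. Section \ref{nonlinear} constructs the nonlinear forecasts.

\section{Stochastic sequences with seasonal increments generated by independent variables}\label{model}

\subsection{Definition and moving average representation}

As in \cite{LM}, a sequence whose increments are periodically stationary with period $T$ is written as a $T$-dimensional sequence $\vec\xi(m)$, with one coordinate for each season. The observations are $\vec\zeta(m)=\vec\xi(m)+\vec\eta(m)$, $m<0$, where
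\begin{equation}\label{mod}
\chi(B)^k\vec\xi(m)=\varphi(B)\vec\eps(m),\qquad \vec\eta(m)=\psi(B)\vec w(m).
\end{equation}
The real variables $\eps_i(m)$ and $w_i(m)$, $1\le i\le T$, $m\in\Z$, are independent, with mean $0$ and variance $1$. Their laws $\mu_i$ and $\nu_i$ depend only on $i$. The filter $\varphi$ has the form
\[
\varphi(z)=\kappa(z)\varphi_0(z),\qquad \kappa(z)=\prod_{j=1}^r(1-z^{s_j})^{-D_j}.
\]
The $T\times T$ matrix functions $\varphi_0$ and $\psi$ have real Taylor coefficients. They and their inverses are analytic and bounded in the unit disc. The real numbers $D_j$ describe long memory, and we assume that $D_\omega=\sum_{j:\,\omega^{s_j}=1}D_j$ lies in $(-1/2,1/2)$ for every zero $\omega$ of $\chi$.

Except in Subsection \ref{allpatterns}, all these data are fixed and only $k$ varies. The letters $c,C$ denote positive constants independent of $k$, which may change from line to line. We write $\mathrm{ac}(\mu)$ for the mass of the absolutely continuous part of a law $\mu$, and $\mathrm{na}(\mu)$ for the mass of its non-atomic part. They coincide if $\mu$ has no singular continuous part.

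\subsection{Linear and nonlinear forecasts}

The observed increments form the stationary sequence
\begin{equation}\label{y}
\vec y(m)=\chi(B)^k\vec\zeta(m)=\varphi(B)\vec\eps(m)+\chi(B)^k\psi(B)\vec w(m).
\end{equation}
Fix a functional $A_N\vec\xi=\sum_{m=0}^N\vec a(m)^\top\vec\xi(m)$ with real coefficients and $\vec a(N)\ne0$. Solving \eqref{y} recursively for $\vec\zeta(0),\dots,\vec\zeta(N)$ gives the representation of \cite[Corollary 3.1]{LM}:
\[
A_N\vec\xi=H_N\vec\xi-V_N\vec\zeta,\qquad
H_N\vec\xi=\sum_{m=0}^N\vec b(m)^\top\vec y(m)-A_N\vec\eta,\qquad \vec b(N)=\vec a(N).
\]
Here $V_N\vec\zeta$ is a finite linear combination of observed values.

\begin{defn}
The linear error $\Delta_k^\lin$ is the squared distance from $H_N\vec\xi$ to the closed linear span of the coordinates of $\vec y(m)$, $m<0$. The nonlinear error is
\[
\Delta_k=\E\bigl|H_N\vec\xi-\E[H_N\vec\xi\mid\mathcal F]\bigr|^2,\qquad \mathcal F=\sigma(\vec y(m):m<0).
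\]
The ratio $\Delta_k^\lin/\Delta_k$ is called the gain.
\end{defn}

Thus $\Delta_k^\lin$ is the error studied in \cite{LM}. Both forecasts use the levels of $\vec\zeta$ only through $V_N\vec\zeta$, so their errors do not depend on the initial values, which \eqref{mod} leaves unspecified. The term containing $\vec\eps(N)$ shows that $\Delta_k>0$.

Let $\Sigma_N^\lin$ and $\Sigma_N$ be the error covariance matrices of the best linear and the best $\mathcal F$-measurable forecasts of the stacked vector $(\vec y(0),\dots,\vec y(N))$. Let $\mathbf b$ be the stacked vector of the $\vec b(m)$. By the triangle inequality,
\begin{equation}\label{compare}
\Bigl|\sqrt{\Delta_k}-\sqrt{\mathbf b^\top\Sigma_N\mathbf b}\Bigr|\le C,\qquad
\Bigl|\sqrt{\Delta_k^\lin}-\sqrt{\mathbf b^\top\Sigma_N^\lin\mathbf b}\Bigr|\le C .
\end{equation}
The spectral density of $\vec y$ lies between constant multiples of $(|\kappa|^2+|\chi|^{2k})I$, and
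\[
\bigl|\log(|\kappa|^2+|\chi|^{2k})-2k\log^+|\chi|\bigr|\le\log2+2\bigl|\log|\kappa|\bigr| .
\]
Hence the Kolmogorov--Szeg\H o formula and the Wold decomposition give
\begin{equation}\label{linear}
cM^{2k}I\le\Sigma_0^\lin\le CM^{2k}I,\qquad \det\Sigma_N^\lin=(\det\Sigma_0^\lin)^{N+1}.
\end{equation}
In particular, $\Delta_k^\lin$ has exact order $M^{2k}$ when $N=0$.

\subsection{Uncertainty principle for random sets}

A Bernoulli set of density $p$ contains each point independently with probability $p$. For a function $v$ on $\Z_n=\Z/n\Z$ and a set $\Omega\subset\T$ put
\[
\hat v(z)=n^{-1/2}\sum_xv(x)z^x\quad(z^n=1),\qquad
\|\hat v\|_\Omega^2=\sum_{z\in\Omega,\ z^n=1}|\hat v(z)|^2 .
\]
Unmarked norms of vectors are Euclidean, and $\|g\|_1$ is the sum of the moduli of the coefficients of a polynomial $g$.

Let $n$ be prime and $\omega=e^{2\pi i/n}$. For $R,A\subset\Z_n$ of equal size let $\mathcal D(R,A)=|\det(\omega^{jx})_{j\in R,x\in A}|$. Chebotarev's theorem (see Tao \cite{Tao}) states that all these determinants are nonzero. They are algebraic integers, and the conjugates of one of them have moduli $\mathcal D(R,aA)$, $1\le a<n$. Thus $\prod_a\mathcal D(R,aA)\ge1$. The law of a Bernoulli set $A$ is invariant under dilations, so
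\begin{equation}\label{galois}
\E\bigl[\log\mathcal D(R,A)\bigm|\#A=\#R\bigr]\ge0 .
\end{equation}

\begin{defn}
A set $A\subset\Z_n$ is $(\Omega,\delta)$-good if $\|\hat v\|_\Omega\ge e^{-\delta n}\|v\|$ for every $v$ supported on $A$.
\end{defn}

\begin{lem}\label{good}
Let $\Omega$ be a finite union of arcs, $0\le p<|\Omega|$ and $\delta>0$. There is $\gamma>0$ with the following property. If $n$ is a sufficiently large prime and $A\subset\Z_n$ is a Bernoulli set of density $p$, then with probability at least $1-e^{-\gamma n}$ all sets $A\cup U$ with $\#U\le\gamma n$ are $(\Omega,\delta)$-good.
\end{lem}

Proof. Index the frequencies $\omega^j$ by $j\in\Z_n$, and let $K=\{j:\omega^j\notin\Omega\}$. Put $l=\lfloor\rho n\rfloor$ and $R=\Z_n\setminus(K+\{0,\dots,l\})$. Fix $\rho\in(0,1)$ so small that, for large $n$,
\[
\#R\ge(p+\rho)n,\qquad 2^l\binom{n+l}{l}^2\le e^{\delta n/4}.
\]
Let $Q$ be the orthogonal projection onto the functions whose transform is supported on $R$. Define
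\[
G=Q+e^{-\delta n}(I-Q),\qquad \Lambda(A)=-\log\det G_A,
\]
where $G_A$ is the principal submatrix indexed by $A$. Since $e^{-\delta n}I\le G\le I$, the Schur complement formula shows that adding a point to $A$ increases $\Lambda$ by an amount in $[0,\delta n]$.

If $\#A\le\#R$, take $R'\subset R$ of size $\#A$, depending only on this size. The Cauchy--Binet formula gives $\det G_A\ge\det Q_A\ge n^{-n}\mathcal D(R',A)^2$. By \eqref{galois},
\[
\E\Lambda(A)\le n\log n+\delta n^2\,\Pb(\#A>\#R)=o(n^2).
\]
McDiarmid's bounded differences inequality \cite{McD} gives $\Pb(\Lambda-\E\Lambda\ge t)\le\exp(-2t^2/(\delta^2n^3))$. Take $t=\rho\delta n^2/5$ and $\gamma=2\rho^2/25<\rho/4$. Then, with probability at least $1-e^{-\gamma n}$,
\begin{equation}\label{Lam}
\Lambda(A\cup U)\le\rho\delta n^2/2\quad\text{whenever }\#U\le\gamma n .
\end{equation}

It remains to show that $\Lambda(A')>\rho\delta n^2/2$ for every set $A'$ which is not good. We do this by producing many small eigenvalues from one. Let $v$ be a unit vector supported on $A'$ with $\|\hat v\|_\Omega<e^{-\delta n}$. Put $f=\hat v1_K$, so that $\|f\|\ge1/2$. For a nonzero polynomial $g$ of degree at most $l$, the function $v_g(x)=g(\omega^{-x})v(x)$ is supported on $A'$. Its transform is the cyclic convolution $g*\hat v$. Since $g*f$ vanishes on $R$,
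\begin{equation}\label{Qv}
\|Qv_g\|\le e^{-\delta n}\|g\|_1 .
\end{equation}

As $R$ is nonempty, $f$ vanishes at $l+1$ consecutive points. After a rotation we may therefore regard $f$ as a polynomial and $g*f$ as the ordinary product $gf$, of degree less than $n$. Write $g=c_g\prod_i(1-a_iz)\prod_j(z-b_j)$ with $|a_i|,|b_j|\le1$. Then $\|g\|_1\le2^l|c_g|$. The series $\prod_i(1-a_iz)^{-1}$ is majorized by $(1-z)^{-l}$, so the moduli of its first $n$ coefficients have sum at most $\binom{n+l}{l}$. Division by $\prod_j(z-b_j)$ is treated in the same way after reversing the order of the coefficients. Consequently
\[
\|gf\|\ge|c_g|\binom{n+l}{l}^{-2}\|f\|\ge\tfrac12e^{-\delta n/4}\|g\|_1,
\qquad
\|v_g\|\ge\|gf\|-e^{-\delta n}\|g\|_1\ge e^{-\delta n/2}\|g\|_1 .
\]
The functions $v_g$ thus span a space of dimension $l+1$. By \eqref{Qv}, $\langle Gv_g,v_g\rangle\le2e^{-\delta n}\|v_g\|^2$ on this space. So $G_{A'}$ has $l+1$ eigenvalues not exceeding $2e^{-\delta n}$, and its other eigenvalues are at most $1$. Hence $\Lambda(A')\ge\rho n(\delta n-\log2)>\rho\delta n^2/2$. Comparison with \eqref{Lam} completes the proof. $\Box$

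\medskip
Applying this lemma at all scales gives a determinant bound with a constant loss per point. Below, $P_S$ is the coordinate projection onto a set $S$.

\begin{lem}\label{det}
Let $E$ be a finite union of arcs and $|E|<p\le1$. Let $S\subset\Z_L$ be a Bernoulli set of density $p$, and let $Q$ project onto the functions on $\Z_L$ whose transform is supported in $E$. There is $C=C(E,p)$ such that, for every $t\in(0,1]$ and all $L\ge L_0(t,E,p)$,
\[
\E\log\det\bigl((tI+QP_SQ)|_{\operatorname{ran}Q}\bigr)\ge-CL .
\]
\end{lem}

Proof. Let $\Omega$ be the set of points at angular distance at least $\rho$ from $E$, with $\rho\in(0,1)$ so small that $|\Omega|>1-p$. Define $c_0$ by $e^{-c_0}=\cos^2(\rho/2)$. Apply Lemma \ref{good} with density $1-p$ and $\delta=c_0/4$.

Let $n=2l+1\le L$ be a large prime. Call $x\in\Z_L$ regular if the set $A_x=\{j:|j|\le l,\ x+j\notin S\}$, viewed in $\Z_n$, is good. The expected number of irregular points is at most $Le^{-\gamma n}$. For $v\in\operatorname{ran}Q$ put
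\[
u_x(j)=\varpi(j)v(x+j),\qquad \varpi(j)=4^{-l}\binom{2l}{l+j},\quad |j|\le l .
\]
Here $\varpi(0)\ge1/n$ and $\sum_j\varpi(j)e^{ij\lambda}=\cos^{2l}(\lambda/2)$. At a regular point, goodness applied to $u_x1_{A_x}$ gives
\[
|v(x)|/n\le\|u_x\|\le2e^{\delta n}\bigl(\|u_x1_{A_x^c}\|+\|\hat u_x\|_\Omega\bigr).
\]
We have $\sum_x\|u_x1_{A_x^c}\|^2\le\|P_Sv\|^2$. Parseval's identity in the variable $x$ gives $\sum_x\|\hat u_x\|_\Omega^2\le e^{-2c_0l}\|v\|^2$. Thus, if $v\ne0$ and $\|P_Sv\|\le e^{-c_0l}\|v\|$, the norm of $v$ on the regular points is at most $4ne^{\delta n-c_0l}\|v\|<\|v\|$. Such a $v$ cannot vanish at all irregular points. Therefore the number of eigenvalues of $QP_SQ|_{\operatorname{ran}Q}$ not exceeding $e^{-2c_0l}$ is at most the number of irregular points.

Let $\mathcal N(u)$ be the number of eigenvalues not exceeding $e^{-u}$. For large $u\le c_0L$ choose a prime $n\in[u/(2c_0),u/c_0]$. We obtain $\E\mathcal N(u)\le CLe^{-cu}$ for $0\le u\le c_0L$. The logarithm of the determinant is at least $-\int_0^{\log(1/t)}\mathcal N(u)\,du$, and the assertion follows. $\Box$

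\section{Entropy method of bounding the forecast error}\label{entropy}

\subsection{Forecasting of sums of vector-valued moving averages}

Consider a $T$-dimensional sequence
\begin{equation}\label{sum}
\vec y(m)=\Phi_1(B)\vec X(m)+\Phi_2(B)\vec W(m).
\end{equation}
The entries of the $T\times T$ matrices $\Phi_1,\Phi_2$ belong to the Hardy space $H^2$ and have real coefficients, and $\det\Phi_2$ is an outer function. The variables $X_i(m),W_i(m)$ are independent and centered, with finite variances and with laws depending only on $i$. Suppose that all $W_i$ have bounded densities. Suppose also that the laws of all $X_i$ have absolutely continuous mass greater than $|E|$, where $E$ is a finite union of arcs. We bound $\det\Sigma_N$ from below in three stages.

\emph{Stage (i). Reduction to a random determinant.}
Choose $p>|E|$ smaller than all these masses. Truncating the densities, we write the law of $X_i$ as $p\mu_i'+(1-p)\mu_i''$, where $\mu_i'$ has a bounded density. Realize this mixture by independent choices. Let $S$ be the Bernoulli set of pairs $(i,m)$, $1\le m\le L$, at which $\mu_i'$ is chosen. Let $h_0>-\infty$ be the least of the differential entropies of the $\mu_i'$ and the $W_i$.

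We use the inequality of Zamir and Feder \cite{ZF} (see also \cite{RZ}). If $U$ has independent coordinates with finite entropies at least $h_0$, and a real matrix $G$ has $q$ linearly independent rows, then
\begin{equation}\label{ZF}
h(GU)\ge qh_0+\tfrac12\log\det GG^\top .
\end{equation}

For a matrix power series $H$ let $[H]_L$ be its lower triangular block Toeplitz matrix of order $L$. This correspondence is multiplicative. Put
\[
\mathcal I_L(H)=\frac1L\,\E\log\det\bigl(I+P_S[H]_L^*[H]_LP_S\bigr).
\]
Let $\mathcal G$ be generated by $\vec X(m),\vec W(m)$, $m\le0$. Condition on $\mathcal G$, on $S$, and on the values of $X$ outside $S$. The vector $(\vec y(1),\dots,\vec y(L))$ is then a translate of $GU$, where
\[
GG^\top=[\Phi_1]_LP_S[\Phi_1]_L^\top+[\Phi_2]_L[\Phi_2]_L^\top .
\]
Conditioning does not increase entropy, so \eqref{ZF} yields
\[
h(\vec y(1),\dots,\vec y(L)\mid\mathcal G)\ge
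L\Bigl(Th_0+\log|\det\Phi_2(0)|+\tfrac12\mathcal I_L(\Phi_2^{-1}\Phi_1)\Bigr).
\]

Let $N+1$ divide $L$, and apply the chain rule to consecutive blocks of length $N+1$. Each block is conditioned on a $\sigma$-field which contains the whole preceding past of $\vec y$. Its conditional entropy is therefore at most $\frac12\log\det(2\pi e\Sigma_N)$. Since $\det\Phi_2$ is outer, we get
\begin{equation}\label{stage1}
\frac{\log\det\Sigma_N}{N+1}\ge2\int_\T\log|\det\Phi_2|+\mathcal I_L(\Phi_2^{-1}\Phi_1)-T(\log2\pi e-2h_0).
\end{equation}

\emph{Stage (ii). Polynomial symbols.}
We claim that
\begin{equation}\label{stage2}
\liminf_{L\to\infty}\mathcal I_L(H)\ge\int_E\log\det(I+H^*H)-C,\qquad C=C(E,p,T).
\end{equation}
Let $H$ be a polynomial. The function $Y\mapsto\log\det(I+Y)$ is $1$-Lipschitz in the trace norm on positive semidefinite matrices. So replacing $[H]_L$ by the block circulant matrix $H^\circ$ with symbol $H$ changes $\mathcal I_L$ by $o(1)$. Put $J=I+(H^\circ)^*H^\circ$ and $t=1/\max_\T\|I+H^*H\|$. Let $Q$ be the projection of Lemma \ref{det}, acting on each of the $T$ coordinates. It commutes with $J$, and $tJ\le I$. Hence
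\begin{align*}
2^{LT}\det\bigl(I+P_S(H^\circ)^*H^\circ P_S\bigr)
&\ge\det(I+P_SJP_S)=\det(I+J^{1/2}P_SJ^{1/2})\\
&\ge\det(J|_{\operatorname{ran}Q})\,\det\bigl((tI+QP_SQ)|_{\operatorname{ran}Q}\bigr).
\end{align*}
The last step uses the fact that compressing a matrix $\ge I$ cannot increase its determinant. Lemma \ref{det} and the convergence of Riemann sums now give \eqref{stage2}.

\emph{Stage (iii). General symbols.}
The Hilbert--Schmidt norm of $[H]_L$ is at most $\sqrt L\,\|H\|_{L^2}$. By the Lipschitz property,
\[
|\mathcal I_L(H)-\mathcal I_L(H')|\le(\|H\|_{L^2}+\|H'\|_{L^2})\|H-H'\|_{L^2},
\]
and the integral in \eqref{stage2} satisfies the same estimate. Thus \eqref{stage2} holds whenever $H$ has entries in $H^2$.

The entries of $H=\Phi_2^{-1}\Phi_1$ belong to the Smirnov class. Let $g_j$ be a scalar outer function with $|g_j|=\min(1,j/\|H\|)$ on $\T$. Then $g_jH$ is bounded and $[g_j]_L$ is a contraction, so $\mathcal I_L(H)\ge\mathcal I_L(g_jH)$. Monotone convergence as $j\to\infty$ proves \eqref{stage2} for this $H$. Finally, $\det(I+H^*H)\ge|\det H|^2$. Substituting in \eqref{stage1}, we arrive at the following statement.

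\begin{thm}\label{kanter}
Let $\vec y$ be a sequence of the form \eqref{sum}, and let $E$ be a finite union of arcs. Suppose that all $W_i$ have bounded densities and that the laws of all $X_i$ have absolutely continuous mass greater than $|E|$. Then
\[
\frac{\log\det\Sigma_N}{N+1}\ge2\int_E\log|\det\Phi_1|+2\int_{\T\setminus E}\log|\det\Phi_2|-C,\qquad N\ge0,
\]
where $C$ depends only on $E$ and the laws, and not on the filters.
\end{thm}

\subsection{Forecasting of sequences with periodically stationary increments}

Theorem \ref{kanter} can be applied to \eqref{y} in two ways:
\[
(\Phi_1,\Phi_2,E)=(\varphi,\ \chi^k\psi,\ \{|\chi|<1\})
\quad\text{or}\quad
(\Phi_1,\Phi_2,E)=(\chi^k\psi,\ \varphi,\ \{|\chi|>1\}).
\]
The first choice requires condition (a) of the theorem below, and the second requires condition (b). In both cases the lower bound equals $2Tk\log M-C$. By \eqref{linear}, $\det\Sigma_N\ge c\det\Sigma_N^\lin$.

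Since $\Sigma_N\le\Sigma_N^\lin$, the eigenvalues of $(\Sigma_N^\lin)^{-1}\Sigma_N$ lie in $[0,1]$. Their product is at least $c$, so each of them is at least $c$. Thus $\Sigma_N\ge c\Sigma_N^\lin$. Moreover,
\[
\mathbf b^\top\Sigma_N^\lin\mathbf b\ge\vec a(N)^\top\Sigma_0^\lin\vec a(N)\ge cM^{2k}.
\]
So the constants in \eqref{compare} are negligible for large $k$. The remaining values of $k$ are covered by $\Delta_k>0$. This proves the first main result.

\begin{thm}\label{lower}
Suppose that the model \eqref{mod} satisfies one of the following conditions:

{\rm(a)} for every $i$, the law $\nu_i$ has a bounded density and $\mathrm{ac}(\mu_i)>\theta$;

{\rm(b)} for every $i$, the law $\mu_i$ has a bounded density and $\mathrm{ac}(\nu_i)>1-\theta$.

\noindent Then for every functional $A_N\vec\xi$ there is $c>0$ such that $\Delta_k\ge c\,\Delta_k^\lin$ for all $k\ge1$.
\end{thm}

Using smaller sets $E$ in Theorem \ref{kanter}, together with $\int_\T\log|\chi|=0$ and \eqref{compare}, we obtain a bound at and below the threshold.

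\begin{cor}\label{exponent}
Let $T=1$, let $\nu_1$ have a bounded density, and let $\mathrm{ac}(\mu_1)=p>0$. Then for the functional $\xi(0)$
\[
\liminf_{k\to\infty}\frac{\log\Delta_k}{k}\ge2\sup_{|E|\le p}\int_E\log\frac1{|\chi|}.
\]
The right-hand side equals $2\log M$ for $p\ge\theta$. If the roles of $\mu_1$ and $\nu_1$ are interchanged, the same holds with $|\chi|$ in place of $1/|\chi|$ and $1-\theta$ in place of $\theta$.
\end{cor}

\subsection{A bound for all seasonal patterns}\label{allpatterns}

Now let $T=1$, $\varphi=\psi=1$, $k=1$, and let $\chi$ be any operator \eqref{chi}, of degree $q$. Suppose that $\nu_1$ has a bounded density and that $\mu_1\ge\theta\mu'$ for a probability law $\mu'$ with a bounded density. In this subsection constants depend only on $\mu'$ and $\nu_1$. Stage (i) applies with $p=\theta$ and $N=0$, and \eqref{stage1} becomes
\[
\log\Sigma_0\ge\mathcal I_L(1/\chi)-C\qquad\text{for every }L.
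\]

Take a prime $L\in(q^3,2q^3]$. Put $\rho=e^{-1/L}$ and $H(z)=1/\chi(\rho z)$, so that $\bigl|\log|H|\bigr|\le q\log2L$ on $\T$. The matrices $[H]_L$ and $[1/\chi]_L$ are conjugate by $\operatorname{diag}(\rho^j)$. This matrix commutes with $P_S$ and has condition number at most $e$. Hence $\mathcal I_L(1/\chi)\ge\mathcal I_L(H)-2$.

The Toeplitz and circulant matrices of $\chi(\rho z)$ differ by a matrix of rank at most $q$, and so do their inverses $[H]_L$ and $H^\circ$. By interlacing of singular values, replacing $[H]_L$ by $H^\circ$ increases $\mathcal I_L$ by at most $qL^{-1}\log(1+(2L)^{2q})\le C$.

Let $\omega=e^{2\pi i/L}$, and let $R$ consist of the $\#S$ indices $j$ with the largest values $|H(\omega^j)|$, ties being broken in a fixed way. The Cauchy--Binet formula and \eqref{galois} give
\[
\mathcal I_L(1/\chi)\ge\frac2L\,\E\sum_{j\in R}\log|H(\omega^j)|-\log L-C .
\]
Let $f$ equal $\log|H(\omega^j)|$ on the arc of measure $1/L$ centered at $\omega^j$. Then $L^{-1}\sum_{j\in R}\log|H(\omega^j)|$ is the largest integral of $f$ over a set of measure $\#S/L$. Since $\E|\#S/L-\theta|\le L^{-1/2}$, its expectation is at least
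\[
\int_{\{|\chi|<1\}}f-qL^{-1/2}\log2L .
\]
Each zero $z_0$ of $\chi$ contributes $O(L^{-1}\log L)$ to $\int_\T\bigl|f+\log|\chi|\bigr|$. Indeed, its contribution to the integrand is $O(1/(L|z-z_0|))$ outside an arc of length $O(1/L)$, and the integral over that arc is $O(L^{-1}\log L)$. Altogether,
\[
\log\Sigma_0\ge2\log M-\log L-C .
\]
For the functional $\xi(0)$ we have $\Sigma_0=\Delta_1+1\le2\Delta_1$ and $\Delta_1^\lin\le\exp\int_\T\log(1+|\chi|^2)\le2M^2$. We have proved the next theorem.

\begin{thm}\label{uniform}
Let $T=1$ and $\varphi=\psi=1$. Suppose that $\mu_1\ge p\mu'$, and that the probability laws $\mu'$ and $\nu_1$ have bounded densities. There is $C=C(\mu',\nu_1)$ such that, for every increment operator \eqref{chi} with $\theta\le p$, the gain for the functional $\xi(0)$ is at most $C(\deg\chi)^3$.
\end{thm}

Applied to the powers of a fixed operator, this theorem bounds the gain by $Ck^3$ even when $p=\theta$.

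\section{Nonlinear method of forecasting}\label{nonlinear}

\subsection{Recovery of remote innovations}

To treat atoms of the innovations and atoms of the noise together, consider a scalar sequence
\begin{equation}\label{scalar}
y(m)=\alpha(B)^kX(m)+\beta(B)^kV(m),\qquad(\alpha,\beta)=(1,\chi)\ \text{ or }\ (\chi,1).
\end{equation}
Here $V$ is a fixed strictly stationary sequence with finite variance, independent of $X$. The variables $X(m)$ are i.i.d.\ with a law $\mu$ which has a finite fourth moment and satisfies
\begin{equation}\label{sub}
p:=\mathrm{na}(\mu)<|\{z\in\T:|\beta(z)|<|\alpha(z)|\}| .
\end{equation}

\begin{lem}\label{recover}
There are $C_0,c_0>0$ such that, for large $k$, the estimate $\widehat X(t)=\E[X(t)\mid y(m),\,|m-t|\le C_0k]$ satisfies $\E|X(t)-\widehat X(t)|^2\le e^{-2c_0k}$.
\end{lem}

Proof. We may take $t=0$. Call an event typical if its complement has probability at most $e^{-ck}$ for large $k$.

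\emph{Stage (i). Linear statistics.}
Choose $0<\lambda_1<\lambda_2<1$ so that $\Omega=\{|\beta|\le\lambda_1|\alpha|\}$ has measure greater than $p$. This set is a finite union of arcs and is symmetric under conjugation. The set $\Omega'=\{|\beta|\le\lambda_2|\alpha|\}$ contains its angular $\rho$-neighbourhood for some $\rho\in(0,1)$.

We first construct a Laurent polynomial $\Psi$ of degree $O(k)$ such that
\begin{equation}\label{Psi}
\max(|1-\Psi\alpha^k|,|\Psi\beta^k|)\le1\ \text{ on }\T,\qquad
\max(|1-\Psi\alpha^k|,|\Psi\beta^k|)\le e^{-c_1k}\ \text{ on }\Omega' .
\end{equation}
With $a=\max_\T|\alpha|^2$, put
\[
\Psi_1=a^{-k}\,\overline\alpha^{\,k}\sum_{0\le j\le C_1k}\binom{j+k-1}{j}(1-|\alpha|^2/a)^j .
\]
The value $\Psi_1\alpha^k$ is the probability that at most $C_1k$ failures precede the $k$th success, in trials with success probability $|\alpha|^2/a$. So it lies in $[0,1]$. On $\Omega'$ we have $|\alpha|\ge1$, so it is at least $1-e^{-k}$ there if $C_1$ is large. Also $|\Psi_1\beta^k|\le e^{C_2k}$ on $\T$.

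The values of $|\chi|^2/\max_\T|\chi|^2$ on $\Omega'$ and on $\{|\beta|\ge|\alpha|\}$ lie in disjoint closed intervals. Compose this function with the Bernstein polynomial of degree $C_3k$ of a step function separating the two intervals. For a large integer $C_3$, Hoeffding's inequality shows that the result $\Psi_2$ satisfies $0\le\Psi_2\le1$ on $\T$, $\Psi_2\ge1-e^{-k}$ on $\Omega'$, and $\Psi_2\le e^{-C_2k}$ where $|\beta|\ge|\alpha|$. Then $\Psi=\Psi_1\Psi_2$ satisfies \eqref{Psi}.

By Runge's theorem, $1/z$ can be approximated by polynomials on any proper closed arc of $\T$. So there is a polynomial $g$ with $g(0)=1$ and $|g(e^{i\lambda})|\le1/2$ for $\rho\le|\lambda|\le\pi$. Take $l=\lfloor c_2k\rfloor$, with $c_2>0$ so small that $(\max_\T|g|)^le^{-c_1k}\le2^{-l}$. Take a prime $n\in(l\deg g,2l\deg g]$.

For $z_0\in\Omega$, the two functions $g(z_0z)^l(1-\Psi\alpha^k)(z)$ and $g(z_0z)^l(\Psi\beta^k)(z)$ are bounded by $2^{-l}$ on $\T$. They have $O(k)$ coefficients, so
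\begin{equation}\label{stat}
\E\bigl|g(z_0B)^l\Psi(B)y(x)-g(z_0B)^lX(x)\bigr|^2\le Ck^24^{-l}.
\end{equation}

Say that a sequence $u$ is $\tau$-small at $x$ if $|g(z_0B)^lu(x)|\le\tau$ for all $z_0\in\Omega$ with $z_0^n=1$. Identify the window $I_x=\{x-n+1,\dots,x\}$ with $\Z_n$ by $x-j\mapsto j$. From now on $\tau=2^{-l/2}$, $\delta=(\log2)/(8\deg g)$, and ``good'' means $(\Omega,\delta)$-good. Apply the definition of a good set to $v(j)=g_ju(x-j)$, where $g_j$ are the coefficients of $g^l$. Since $g_0=1$ and $e^{\delta n}\le2^{l/4}$, we obtain:
\begin{equation}\label{rule}
\text{if $u$ is $2\tau$-small at $x$ and $I_x\cap\operatorname{supp}u$ is good, then }|u(x)|\le2^{1-l/4}.
\end{equation}

\emph{Stage (ii). The non-atomic values.}
Let $\gamma$ be given by Lemma \ref{good} for $\Omega,p,\delta$. Let $\mu_0$ be the normalized atomic part of $\mu$. There is $b\in(0,1)$ such that
\begin{equation}\label{bhat}
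\sum_x\sqrt{\mu_0(x)\mu_0(x-t)}\le b\qquad\text{for all }t\ne0 .
\end{equation}
Indeed, each sum is less than $1$ by the Cauchy--Schwarz inequality. Only finitely many of them exceed $1/2$, because some finite set carries all but $1/16$ of the mass.

We fix three more parameters in order. First choose $\gamma_1\in(0,\gamma/8)$ so small that, for every $L$, the number $\mathcal N_L$ of subsets of an $L$-element set with at most $3\gamma_1L$ elements satisfies $\mathcal N_L^2\le b^{-\gamma L/4}$. Next choose a nonempty finite set $F$ of atoms such that the other atoms have total mass less than $\gamma_1/4$. Finally choose an integer $K$ with $(\#F)^2b^{\gamma K/4}\le1/2$. Put $L=Kn$, $J=\{-L+1,\dots,0\}$ and $J^+=\bigcup_{x\in J}I_x$.

Take $C_0$ so large that the statistics in \eqref{stat} with $x\in J$ involve only $y(m)$, $|m|\le C_0k$. Let $X'$ be a conditionally independent copy of $X$ given these observations, and put $u=X-X'$. Then $\E|X(0)-\widehat X(0)|^2=\frac12\E u(0)^2$. Since the fourth moment is finite, it suffices to show that the event $|u(0)|\le2^{1-l/4}$ is typical.

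Let $A$ be the set of times at which $X$ is not an atom of $\mu$, and let $S\supset A$ be the set of times at which $X\notin F$. Define $A',S'$ in the same way from $X'$, and put $U_0=(S\setminus A)\cup(S'\setminus A')$. By \eqref{stat}, Lemma \ref{good} and Hoeffding's inequality, it is typical that for every $x\in J$:

(a) $u$ is $\tau$-small at $x$;

(b) $A\cap I_x$ and $A'\cap I_x$ remain good after the addition of any $\gamma n$ or fewer points;

(c) $\#(U_0\cap I_x)\le\gamma_1n$.

\noindent We show that the following event is also typical:

(d) each of the sets $(A\setminus S')\cap J$ and $(A'\setminus S)\cap J$ has fewer than $\gamma_1n$ points.

Fix a set $S_0\subset J^+$, a function $f:J^+\setminus S_0\to F$, and a set $U\subset J\setminus S_0$ of size $\lceil\gamma_1n\rceil$, such that $S_0\cup U$ is good in each window $I_x$, $x\in J$. Consider the event that $U\subset A$ and that some sequence which is $\tau$-small on $J$ equals $X-f$ on $J^+\setminus S_0$. If (a)--(c) hold and the first half of (d) fails, one of these events occurs, with $S_0=S'\cap J^+$ and $f=X'$.

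Fix the values of $X$ outside $U$. By \eqref{rule}, any two realizations in the event differ by at most $2^{1-l/4}$ at every point of $U$. The probability of the event is therefore at most $\omega_k^{\gamma_1n}$, where $\omega_k$ is the largest mass that the non-atomic part of $\mu$ gives to an interval of length $2^{1-l/4}$. We have $\omega_k\to0$, while there are at most $(4\#F)^{(K+1)n}$ triples $(S_0,f,U)$. The union bound and symmetry prove that (d) is typical.

\emph{Stage (iii). The atomic values.}
Assume (a)--(d) and put $\widetilde S=A\cup A'\cup U_0$. In each window contained in $J$, the set $\widetilde S\setminus A$ has at most $2\gamma_1n$ points. Each of the sets $(A\triangle A')\cap J$ and $U_0\cap J$ has at most $3\gamma_1L$ points. The restriction of $u$ to $J\setminus\widetilde S$ takes values in the finite set $F-F$. Call it the pattern of $u$.

Fix the traces of $A,A',U_0$ on $J$. Then a pattern is determined by its part in the leftmost window of $J$. To see this, take two sequences which are $\tau$-small on $J$ and whose patterns first differ at a later point $x$. Within $I_x$ their difference is supported on the good set $\widetilde S\cup\{x\}$. For large $k$ this contradicts \eqref{rule}, since $F-F$ is finite. So there are at most $(\#F)^{2n}$ possible patterns. This step adapts the argument behind Szeg\H o's theorem on power series with finitely many distinct coefficients; see Borichev, Sodin and Weiss \cite{BSW}.

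Let $\pi$ be the law of $A\cap J$, and let $A_0,A_0'$ be the fixed traces of $A,A'$. Consider a pattern $\mathbf t$ whose support $Z$ has at least $\gamma L/2$ points. Whatever the dependence between $X$ and $X'$, the probability of these traces and this pattern is at most
\[
\sum_{\mathbf x}\min\bigl(\pi(A_0)\mu_0^{\otimes Z}(\mathbf x),\ \pi(A_0')\mu_0^{\otimes Z}(\mathbf x-\mathbf t)\bigr)
\le\frac{\pi(A_0)+\pi(A_0')}{2}\,b^{\gamma L/2},
\]
by \eqref{bhat}. Summation over all traces and patterns gives at most $\mathcal N_L^2(\#F)^{2n}b^{\gamma L/2}\le2^{-n}$.

Typically, then, the pattern has fewer than $\gamma L/2$ nonzero entries. One of the $K$ disjoint windows forming $J$ contains fewer than $\gamma n/2$ of them. This property passes from $I_x\subset J$ to $I_{x+1}$ if $x<0$. Indeed, the support of $u$ in $I_{x+1}$ has at most $2\gamma_1n+\gamma n/2+1\le\gamma n$ points outside $A$, so it is good. By \eqref{rule}, either $x+1\in\widetilde S$ or $u(x+1)=0$. By induction the property holds for $I_0$, and \eqref{rule} gives $|u(0)|\le2^{1-l/4}$. $\Box$

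\subsection{Forecasting based on the recovered innovations}

Lemma \ref{recover} gives access only to values at lags greater than $C_0k$, and $C_0$ may be very large. These values still matter, because the optimal linear filter has an arbitrarily long delay, relative to $k$, near the frequencies where $|\chi|=1$.

\begin{lem}\label{forecast}
Under \eqref{scalar} and \eqref{sub}, $\E|y(0)-\E[y(0)\mid y(m),m<0]|^2\le e^{-ck}M^{2k}$ for large $k$.
\end{lem}

Proof. We construct a polynomial $G$ with $G(0)=1$, and a contour $\Gamma$ around the origin in the closed unit disc, such that
\begin{equation}\label{G}
\max_\T|G\beta|<M,\qquad\max_\T|G\alpha|<Me^{c_0},\qquad\max_{z\in\Gamma}|G(z)\alpha(z)|\,|z|^{-C_0}<M .
\end{equation}

Let $G_0$ be the outer function with $G_0(0)=1$ and $|G_0|=M/\max(1,|\chi|)$ on $\T$. It is continuous on the closed disc, because $\log^+|\chi|$ is Lipschitz. On $\T$ both $|G_0\alpha|$ and $|G_0\beta|$ are at most $M$. Inside the disc $|G_0\alpha|=Me^{-v}$, where $v$ is the Poisson integral of $f=\log^+|\beta/\alpha|$.

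The function $\log|\chi(e^{i\lambda})|=\sum_jd_j\log|2\sin(s_j\lambda/2)|$ is strictly concave between consecutive zeros of $\chi$, and it is positive somewhere. So it crosses zero with a nonzero derivative at some point $z_*$. On one side of $z_*$ we have $f(w)\ge c|w-z_*|$, and on the other side $|\beta|<|\alpha|$. The integral of $f(w)|w-z_*|^{-2}$ over the first side diverges. Hence its integral over some closed arc not containing $z_*$ exceeds $C_0+1$. Keeping only this arc in the Poisson integral, we find that, for all $z$ in the disc close to $z_*$,
\[
v(z)\ge(C_0+1)(1-|z|^2)\ge(C_0+1)\log(1/|z|).
\]
Take a short open arc $\mathcal A$ near $z_*$ whose closure lies in $\{|\beta|<|\alpha|\}$. Let $\Gamma$ be the unit circle with $\mathcal A$ replaced by its chord. Then $|G_0\beta|<M$ on the closure of $\mathcal A$, and $|G_0\alpha|\,|z|^{-C_0}\le M|z|<M$ on the open chord.

By Runge's theorem, choose a polynomial $g$ with $g(0)=1$ and $|g|\le1/2$ on $\T\setminus\mathcal A$. Put $G_t=G_0e^{t(g-1)}$. Where $|g|\le3/4$, the new factor has modulus at most $e^{-t/4}$. The parts of $\T$ and $\Gamma$ where $|g|\ge3/4$ are compact subsets of $\mathcal A$ and of the open chord, and there the required inequalities are already strict. So $G_t$ satisfies \eqref{G} for small $t>0$. A Fej\'er mean of $G_t$ of sufficiently high order is the required polynomial $G$.

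Write $(G\alpha)^k=\sum_ju_jz^j$ and define the forecast
\[
\widehat y(0)=(1-G(B)^k)y(0)+\sum_{j>C_0k}u_j\widehat X(-j).
\]
It depends only on $y(m)$, $m<0$, and its error is
\[
\sum_{j\le C_0k}u_jX(-j)+\sum_{j>C_0k}u_j\bigl(X(-j)-\widehat X(-j)\bigr)+(G\beta)(B)^kV(0).
\]
This expression has $O(k)$ terms. Each has $L^2$ norm at most $CM_1^k$ for a fixed $M_1<M$. For the first sum this follows from Cauchy's formula on $\Gamma$ and the third inequality in \eqref{G}. For the second sum it follows from Lemma \ref{recover} and the second inequality. For the last term it follows from the first inequality. The conditional expectation is at least as accurate as $\widehat y(0)$. $\Box$

\medskip
We return to \eqref{y}. The $i$th coordinate of $\psi(B)^{-1}\vec y$ has the form \eqref{scalar} with $X=w_i$ and $(\alpha,\beta)=(\chi,1)$. The $i$th coordinate of $\varphi(B)^{-1}\vec y$ has this form with $X=\eps_i$ and $(\alpha,\beta)=(1,\chi)$. In both cases $V$ has finite variance, because $\kappa^{\pm1}\in H^2$.

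The inverse filters are defined here as the mean square limits of $\psi(\rho B)^{-1}$ and $\varphi(\rho B)^{-1}$ as $\rho\uparrow1$. These limits exist by dominated convergence, since $|\kappa(\rho z)|^{-1}$ and $|\kappa(z)/\kappa(\rho z)|$ are bounded by the square integrable function $C\prod_\omega|z-\omega|^{-|D_\omega|}$.

Let $\vec a^\top$ be the $i$th row of $\psi(0)^{-1}$ or of $\varphi(0)^{-1}$, respectively. The past of the scalar sequence $y$ is $\mathcal F$-measurable, and so is $y(0)-\vec a^\top\vec y(0)$. By Lemma \ref{forecast}, $\vec a^\top\Sigma_0\vec a\le e^{-ck}M^{2k}$. Together with \eqref{compare} and \eqref{linear}, this proves the second main result.

\begin{thm}\label{upper}
Suppose that for some season $i$ the model \eqref{mod} satisfies one of the following conditions:

{\rm(a)} $\mu_i$ has a finite fourth moment and $\mathrm{na}(\mu_i)<\theta$;

{\rm(b)} $\nu_i$ has a finite fourth moment and $\mathrm{na}(\nu_i)<1-\theta$.

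\noindent Let $\vec a^\top$ be the $i$th row of $\varphi(0)^{-1}$ in case {\rm(a)}, and of $\psi(0)^{-1}$ in case {\rm(b)}. Then for the functional $\vec a^\top\vec\xi(0)$ there is $c>0$ such that $\Delta_k\le e^{-ck}\Delta_k^\lin$ for all large $k$.
\end{thm}

Theorems \ref{lower} and \ref{upper} and Corollary \ref{exponent} combine into a classification.

\begin{cor}\label{threshold}
Let $T=1$ and let $\nu_1$ have a bounded density. Let $\mu_1$ have a finite fourth moment and no singular continuous part, and put $p=\mathrm{ac}(\mu_1)$. Then the gain for the functional $\xi(0)$ is bounded if $p>\theta$, is $e^{o(k)}$ if $p=\theta$, and is at least $e^{ck}$ for large $k$ if $p<\theta$. With $\mu_1$ and $\nu_1$ interchanged, the same holds with the threshold $1-\theta$. For the operator $(1-B^s)^k$ the two thresholds are $1/3$ and $2/3$.
\end{cor}

\begin{rem}
Theorems \ref{lower} and \ref{upper} also cover the seasonally cointegrated pairs of \cite{LM}, provided that the increments of $\vec\xi$ and the stationary residual are generated as in \eqref{mod}. It suffices to divide the observations by the cointegrating constant.
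\end{rem}

\subsection{Forecasting for innovations with finitely many values}

Let $T=1$ and $\varphi=1$, and let $\eta$ be Gaussian white noise with variance $\sigma^2>0$. We forecast $\xi(0)$, so the target is $H_0\xi=y(0)-\eta(0)$. Put $s=s_1$ and
\[
\mathsf m(\sigma)=\E\operatorname{Var}\bigl(\eps(0)\mid\eps(0)+\eta(0)\bigr)>0 .
\]

\emph{The lower bound.}
We have $\chi(z)^k=1-kd_1z^s+O(z^{s+1})$. Reveal the sum $\eps(-s)+\eta(-s)$ and all $\eps(m),\eta(m)$ with $m<0$, $m\ne-s$. These data determine the past of $y$. Up to known terms, the target equals $\eps(0)-kd_1\eta(-s)$. Hence $\Delta_k\ge1+(kd_1)^2\mathsf m(\sigma)$.

\emph{The upper bound.}
Let $\mu_1$ have finite support. Put $q=k\sum_jd_j$, $l=2s_1\cdots s_r$, $\rho=1-q^{-2}$, and
\[
\Pi(z)=\Bigl((1-z^l)\sum_{0\le j<q^3}\rho^jz^{lj}\Bigr)^q,\qquad
\phi(z)=\frac{\Pi(z)}{\chi(z)^k}=1+kd_1z^s+\sum_{j>s}\phi_jz^j .
\]
Then $\Pi(0)=1$ and $\max_\T|\Pi|\le\bigl(2(1+e^{-q})/(1+\rho)\bigr)^q\to1$. The function $\phi$ is a polynomial of degree at most $n=lq^4$. Since $\chi^{-k}$ is majorized by $(1-z)^{-q}$, we have $\|\phi\|_1\le e^{Ck\log k}$. Moreover,
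\begin{equation}\label{feedback}
\phi(B)y=\phi(B)\eps+\widetilde\eta,\qquad\widetilde\eta=\Pi(B)\eta,
\end{equation}
where $\widetilde\eta$ is Gaussian and independent of $\eps$, with variance $\sigma_k^2\to\sigma^2$. We apply to \eqref{feedback} the decision feedback idea familiar from channel equalization (see \cite{CS}), started by Lemma \ref{recover}.

Rounding the estimate of that lemma to the nearest atom recovers $\eps(t)$ except with probability $e^{-ck}$. Place $k$ blocks of $n$ consecutive times in $[-k^6,-C_0k-s-1]$, separated by more than $2C_0k+k\deg\chi$. The events that an error occurs in a block are independent, and each has probability at most $ne^{-ck}$. So more than half of the blocks are recovered without error, except with probability $e^{-ck^2}$.

Let $(\eps',\eta')$ be a conditionally independent copy of $(\eps,\eta)$ given $\mathcal F$. The same rounded estimates recover $\eps'$ on more than half of the blocks, with the same probability. Thus, except with probability $e^{-ck^{3/2}}$, the sequence $u=\eps-\eps'$ vanishes on some block, and $|\widetilde\eta(t)|,|\widetilde\eta'(t)|\le k^{3/4}$ for $-k^6\le t<0$.

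On this event, suppose that the first nonzero value of $u$ after that block occurs at a time $t<-s$. Then \eqref{feedback} at time $t+s<0$ gives
\[
|u(t+s)+kd_1u(t)|\le2k^{3/4}.
\]
For large $k$ this is impossible, because $u$ takes values in a fixed finite set. So $u(t)=0$ for $-s-n\le t<-s$. The conditional variances of these $\eps(t)$ given $\mathcal F$ therefore have means at most $Ce^{-ck^{3/2}}$. Rounding their conditional expectations recovers all of them, except with probability $e^{-ck^{3/2}}$.

By \eqref{feedback}, these values and the past of $y$ determine $Z=\eps(-s)+\widetilde\eta(-s)$. They also determine the target up to the summand
\[
kd_1\eps(-s)+\eps(0)+\widetilde\eta(0)-\eta(0).
\]
Estimate $\eps(-s)$ by $\E[\eps(-s)\mid Z]$, and use the recovered values in place of the true ones. A wrong recovery changes the forecast by at most $C\|\phi\|_1$, so its effect in $L^2$ tends to zero. Hence $\sqrt{\Delta_k}\le kd_1\sqrt{\mathsf m(\sigma_k)}+C$. The function $\mathsf m$ is continuous, and we obtain the last result.

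\begin{thm}\label{finite}
Let $T=1$ and $\varphi=1$, and let the noise be Gaussian and white with variance $\sigma^2>0$. For the functional $\xi(0)$ and every innovation law,
\[
\Delta_k\ge1+d_1^2\,\mathsf m(\sigma)\,k^2 .
\]
If the innovation law has finite support, then $\Delta_k=(1+o(1))\,d_1^2\,\mathsf m(\sigma)\,k^2$, whereas $\Delta_k^\lin$ has order $M^{2k}$.
\end{thm}

\section{Conclusions}

We compared the optimal linear forecast of a noisy sequence with periodically stationary multiplicative seasonal increments with the optimal nonlinear forecast, for models generated by independent variables and increments of growing order. For scalar models satisfying the assumptions of Corollary \ref{threshold}, an exponential improvement is possible exactly when the continuous mass of the innovations is smaller than the proportion of frequencies at which the signal dominates the noise. Above this threshold the linear forecast is optimal up to a constant factor. For scalar independent increments in Gaussian white noise, the largest possible gain has order $M^{2k}/k^2$, and every finitely supported innovation law attains this order.

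Several cases are not settled here. The bounds on the gain in Section \ref{entropy} require bounded densities for either the innovations or the variables generating the noise. Laws whose singular continuous part makes $\mathrm{ac}(\mu)<\theta\le\mathrm{na}(\mu)$ are not classified. Below the threshold, Corollary \ref{exponent} and Theorem \ref{upper} bound the exponent of the nonlinear error but do not determine it. We make no claim about the computational cost of the nonlinear forecasts.

\end{document}
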